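\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Polynomial Mixing of the Gibbs Sampler for Bayesian PCA\\ with a Growing Number of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

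\begin{document}
\maketitle

\begin{abstract}
Bayesian principal component analysis (BPCA) is used to quantify uncertainty, yet its posterior is usually replaced by a mean-field approximation because Markov chain Monte Carlo is thought to scale badly. The posterior is not log-concave, and published sampling guarantees for related models require a single component, very small noise or complex data. We prove polynomial mixing bounds for the ordinary two-block Gibbs sampler, with an isotropic Gaussian prior and known noise level. The bounds hold from every initialization, up to the rotational symmetry of the model, and their exponent does not depend on the number $k$ of components. Our main result needs neither an eigengap nor a model for the data. For every $n\times d$ data matrix in the usual high-dimensional scaling with $n\geqslant 2d$, the sampler mixes in polynomial time for all but $O(d/\log d)$ values of $k$. The exceptions lie near the ends of the spectrum or where it is sparse. A second result gives polynomial mixing for every $k$ at which the spectrum has a sufficiently large gap. The proofs use coordinates in which the posterior is log-concave apart from one determinant. When many eigenvalues lie just above the $(k+1)$-th, integrating out a single row of the loading matrix neutralizes that determinant.
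\end{abstract}

\section{Introduction}

\subsection{Bayesian principal component analysis}\label{sec:model}

Probabilistic PCA \citep{tipping} describes a centered data matrix $\X\in\R^{n\times d}$ as
\begin{equation}\label{eq:model}
\X=\Z\W'+\tau_0^{-1/2}\mathbf{E}.
\end{equation}
Here $\W\in\R^{d\times k}$ contains the loadings, and the scores $\Z\in\R^{n\times k}$ and errors $\mathbf{E}$ have independent standard normal entries. BPCA \citep{bishopa} adds a Gaussian prior on $\W$. We take its entries to be independent $\mathcal{N}(0,\Lambda^{-1})$ variables, with $\Lambda>0$ and $\tau_0>0$ fixed, and write $\pi$ for the posterior of $(\W,\Z)$.

Since \citet{bishopb}, this model has commonly been fitted by coordinate ascent variational inference (CAVI). \citet{datta} studied the speed of that algorithm. They related it to the power iteration when $k=1$, and gave conditions for local exponential convergence for general $k$. The variational optimum is also known in closed form \citep{nakajima}. These results concern an approximation in which $\W$ and $\Z$ are independent. \citet{datta} motivate the model by uncertainty quantification, and the approximation by the inefficiency of Markov chain Monte Carlo with $dk+nk$ unknowns. This leaves a basic question: can $\pi$ itself be sampled efficiently?

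The natural candidate is the Gibbs sampler that alternates between $\W$ and $\Z$, as in \citet{salakhutdinov}. One of its sweeps costs the same order as one sweep of CAVI. Its target, however, is non-identifiable and has many saddle points. The difficulty is greatest when $k$ is large and the $k$-th component is not separated from the next. The posterior of the principal subspace is then spread over a large curved region. This happens whenever more components are fitted than the data support.

\subsection{Contributions and organization of the paper}

General bounds for Gibbs samplers, such as those of \citet{ascolani}, assume log-concavity. For one component with a spherical prior, \citet{ge} gave a polynomial-time sampler; see also \citet{power}, and \citet{gheissari} for Langevin dynamics in spiked models. \citet{moitra} treated matrix factorization of higher rank, with polynomially small noise and an initialization near the optimum. \citet{ge} single out arbitrary rank at arbitrary temperature as an open direction. The samplers of \citet{hoff} for orthonormal frames come without mixing bounds. For complex matrices, \citet{leake} found coordinates in which a related family of distributions is exactly log-concave. Their method is the closest in spirit to ours, but it relies on a Jacobian that is constant in the complex case and not in the real case. The regime where $k$ is proportional to $d$ has been studied as an estimation problem by \citet{maillard} and \citet{pourkamali}. We know of no published polynomial mixing bound for BPCA in that regime.

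Section~\ref{sec:gibbs} defines the sampler and introduces our coordinates. The contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:crowded}, we bound the mixing time by an explicit function of the spectrum of $\X$ (Theorem~\ref{thm:crowded}). In the usual high-dimensional scaling, the bound is polynomial for \emph{every} data matrix and all but a vanishing fraction of the values of $k$ (Corollary~\ref{cor:most}).
\item In Section~\ref{sec:gap}, we prove polynomial mixing when the $k$-th eigenvalue is well separated from the next (Theorem~\ref{thm:gap}). A constant signal-to-noise ratio suffices, whatever the value of $k$.
\item The main tool is a structural result (Proposition~\ref{prop:lc}). If the spectrum is crowded above the $(k+1)$-th eigenvalue, a marginal of $\pi$ is within a factor $O(k^2)$ of a log-concave distribution, uniformly on its whole domain.
\end{itemize}
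These results do not give a polynomial bound for every pair $(\X,k)$. Section~\ref{sec:limits} describes what remains. All proofs are in the appendices.

\section{Gibbs sampling and convex coordinates}\label{sec:gibbs}

Assume throughout that $1\leqslant k<d$ and $n\geqslant d+k+2$. Let $\lambda_1\geqslant\dots\geqslant\lambda_d\geqslant0$ be the eigenvalues of $\X'\X$; ties are allowed. Put
\[
a_j=\tau_0\lambda_j,\qquad b=\frac{\Lambda}{\tau_0},\qquad m=n-d-k-1,\qquad \kappa=\frac m2+b,\qquad N=n+a_1+b+\frac1b .
\]
The number $N$ measures the size of the problem. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\op}$ for the operator norm.

Multiplying $\X$ and $\W$ by $\sqrt{\tau_0}$ and changing the basis of $\R^d$, we may assume that the noise precision is $1$, the prior precision is $b$, and $\X'\X=A:=\diag(a_1,\dots,a_d)$. Starting from any $\Z^{(0)}$, the Gibbs sampler draws $\W^{(t+1)}$ and then $\Z^{(t+1)}$ from
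\begin{equation}\label{eq:gibbs}
\begin{aligned}
\W\mid\Z&\sim\mathcal{N}\big(\X'\Z(\Z'\Z+bI)^{-1},\ I_d\otimes(\Z'\Z+bI)^{-1}\big),\\
\Z\mid\W&\sim\mathcal{N}\big(\X\W(\W'\W+I)^{-1},\ I_n\otimes(\W'\W+I)^{-1}\big).
\end{aligned}
\end{equation}
In both cases the rows are independent with the displayed $k\times k$ covariance. These are the CAVI updates with a draw from the other block in place of its moments.

The posterior is invariant under $(\W,\Z)\mapsto(\W O,\Z O)$ for orthogonal $O$. We therefore apply one independent, uniformly distributed $O$ to the output. This changes no identifiable quantity, such as $\Z\W'$ or $\W\W'$.

\begin{Definition}
For $0<\varepsilon\leqslant1/2$, the mixing time $\tmix(\varepsilon)$ is the least $t$ such that, for every $\Z^{(0)}$, the law of $(\W^{(t)}O,\Z^{(t)}O)$ is within total variation distance $\varepsilon$ of $\pi$.
\end{Definition}

We now use this symmetry to change coordinates. Write
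\[
A_1=\diag(a_1,\dots,a_k),\qquad \alpha_i=a_i-a_{k+1},\qquad D=\diag(\alpha_1,\dots,\alpha_k).
\]
Consider pairs $x=(G,v)$, where $G$ is a symmetric $k\times k$ matrix and $v$ is a matrix with rows $v_{k+2}',\dots,v_d'$ of length $k$. (If $k=d-1$, then $v$ is empty.) Define
\[
\K=\{(G,v):v'v\prec G\prec I\},\qquad Q=G-v'v,\qquad S=I-G.
\]
The set $\K$ is bounded and convex. On it, let
\begin{equation}\label{eq:V}
\begin{aligned}
f(G)&=-\frac m2\log\det S+\frac b2\tr S^{-1},\\
V(x)&=f(G)-\frac12\tr(A_1G)+\frac12\sum_{j=k+2}^d v_j'(A_1-a_jI)v_j .
\end{aligned}
\end{equation}
Since $A_1\succeq a_jI$ for $j>k$, the function $V$ is convex.

\begin{Proposition}\label{prop:chart}
Let $(x,u)\in\K\times\{u\in\R^k:\|u\|<1\}$ have density proportional to
\begin{equation}\label{eq:joint}
e^{-V(x)}\,(1-\|u\|^2)^{-1/2}\exp\Big(-\frac12u'Q^{1/2}DQ^{1/2}u\Big),
\end{equation}
and put
\begin{equation}\label{eq:Y}
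Y(x,u)=\begin{pmatrix}\big(Q^{1/2}(I-uu')Q^{1/2}\big)^{1/2}\\ u'Q^{1/2}\\ v\end{pmatrix}\in\R^{d\times k}.
\end{equation}
If $O$ is independent and uniform on the orthogonal group, then $Y(x,u)S^{-1/2}O$ has the posterior law of $\W$.
\end{Proposition}

The idea is to describe the first $k$ rows by a Gram matrix, in which the data term is linear, and to keep the other rows as they are. For $k=1$, a substitution of this kind underlies the hidden convexity of the trust-region problem \citep{bental}.

Let $\mu$ be the law of $x$. Integrating out $u$, which represents row $k+1$, gives
\begin{equation}\label{eq:mu}
\mu(\d x)\propto e^{-V(x)}\,\Omega(D^{1/2}QD^{1/2})\,\d x,\qquad
\Omega(M)=\int_{\|u\|<1}\frac{e^{-u'Mu/2}}{\sqrt{1-\|u\|^2}}\,\d u .
\end{equation}
We used that $\Omega$ depends only on eigenvalues, and that $Q^{1/2}DQ^{1/2}$ and $D^{1/2}QD^{1/2}$ have the same ones. The factor $\Omega$ is the only obstacle to log-concavity.

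To relate $\mu$ to the sampler, we use a Poincar\'e inequality with pointwise gradients in the style of \citet{hajlasz}. Call $x,\tilde x\in\K$ \emph{$\delta$-close} if $\|x-\tilde x\|\leqslant\delta$ and $(1+\delta)^{-1}S\preceq\tilde S\preceq(1+\delta)S$. For a probability measure $\nu$ on $\K$, let $P_\delta(\nu)$ be the least constant such that
\[
\Var_\nu\varphi\leqslant P_\delta(\nu)\,\E_\nu h^2
\]
for all bounded measurable $\varphi$ and $h\geqslant0$ satisfying $|\varphi(x)-\varphi(\tilde x)|\leqslant h(x)+h(\tilde x)$ at all $\delta$-close pairs.

\begin{Proposition}\label{prop:reduction}
There is an absolute constant $c_1$ such that, with $\delta=N^{-c_1}$,
\[
\tmix(\varepsilon)\leqslant N^C\big(1+P_\delta(\mu)\big)\log(1/\varepsilon).
\]
\end{Proposition}

Both propositions are proved in Appendix~\ref{app:reduction}. Every log-concave density $\nu$ on $\K$ has $P_\delta(\nu)\leqslant Ck/\delta^2$ (Lemma~\ref{lem:iso}), so the remaining task is to control $\Omega$.

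\section{Theoretical analysis of the Gibbs sampler without an eigengap}\label{sec:crowded}

\subsection{On the mixing time}

Fix any $L>0$. It serves as the scale of the bulk of the spectrum. Define
\begin{equation}\label{eq:H}
z_0=\max\Big\{1+2\sqrt L,\ \frac{L}{\sqrt\kappa}\Big\},\qquad
H=\sum_{i=1}^k\frac1{a_i-a_{k+1}+z_0},
\end{equation}
and
\begin{equation}\label{eq:R}
\mathcal{R}=\exp\Big(\frac{z_0}{2}(1-H)_+\Big)\prod_{i=1}^k\max\Big\{1,\frac{\alpha_i}{L}\Big\}^{1/2}.
\end{equation}
The sum $H$ measures how crowded the spectrum is above $a_{k+1}$.

\begin{Theorem}\label{thm:crowded}
For every data matrix, all $\Lambda,\tau_0>0$ and every $L>0$,
\[
\tmix(\varepsilon)\leqslant N^C\,\mathcal{R}\,\log(1/\varepsilon).
\]
In particular, if $H\geqslant1$ and at most $r$ of the $\alpha_i$ exceed $L$, then
\begin{equation}\label{eq:poly}
\tmix(\varepsilon)\leqslant N^{C+r/2}\log(1/\varepsilon).
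\end{equation}
\end{Theorem}

The condition $H\geqslant1$ can be checked from the singular values of $\X$, and it is mild. When $n$ is proportional to $d$ and the entries of $\sqrt{\tau_0}\X$ are noise-like, the $d$ values $a_j$ occupy an interval of length $O(d)$, apart from a few strong factors. The average spacing is then $O(1)$, whereas $z_0$ is about $\sqrt d$. The sum $H$ therefore behaves like a harmonic series and has order $\log d$. A covering argument shows that this holds for most $k$ however the eigenvalues are arranged.

\begin{Corollary}[Every data matrix, almost every $k$]\label{cor:most}
Fix $K\geqslant1$ and an integer $r\geqslant0$. Suppose that $d\geqslant r+3$, $n\geqslant2d$ and
\[
\tau_0(\lambda_{r+1}-\lambda_d)\leqslant Kd .
\]
Then \eqref{eq:poly} holds for all but at most $C(K,r)\,d/\log d$ values of $k\in\{1,\dots,d-1\}$. The exceptional set does not depend on $\Lambda$, and the exponent $C$ in \eqref{eq:poly} is absolute.
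\end{Corollary}

The data need not come from \eqref{eq:model}, and the $r$ leading eigenvalues are unrestricted. When the spectrum has a limit, one can say which values of $k$ are covered.

\begin{Corollary}[Values of $k$ inside the bulk]\label{cor:bulk}
Consider a sequence of problems as in Corollary~\ref{cor:most}, with $K,r$ fixed, $d\to\infty$ and $k/d\to\gamma\in(0,1)$. Suppose that the empirical law of $a_1/d,\dots,a_d/d$ converges weakly to $F$. Suppose also that $F((y_0,\infty))=\gamma$, and that $F$ has a density bounded away from zero near $y_0$. Then \eqref{eq:poly} holds for all large $d$.
\end{Corollary}

For example, let $\X$ be any matrix of fixed rank plus the noise in \eqref{eq:model}, with $n/d$ tending to a limit in $(2,\infty)$. Then $F$ is a rescaled Marchenko--Pastur law, and almost surely Corollary~\ref{cor:bulk} applies to every $\gamma\in(0,1)$.

Theorem~\ref{thm:crowded} also says something about the exceptional values. If $n\geqslant3d$ in Corollary~\ref{cor:most}, the choice $L=Kd$ gives $z_0\leqslant3K\sqrt d$. Hence $\tmix(\varepsilon)\leqslant N^{C+r/2}e^{2K\sqrt d}\log(1/\varepsilon)$ for every $k$, although the model may have order $d^2$ unknowns.

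\subsection{On the log-concavity of a posterior marginal}

Theorem~\ref{thm:crowded} follows from Proposition~\ref{prop:reduction} and the next result.

\begin{Proposition}\label{prop:lc}
There is a log-concave probability density $\nu$ on $\K$ such that
\[
\sup_\K\frac{\d\mu}{\d\nu}\leqslant4k(k+1)\,\mathcal{R}\,\inf_\K\frac{\d\mu}{\d\nu}.
\]
\end{Proposition}

Here is why crowding helps. Up to a constant and a factor $O(k^2)$, the weight $\Omega(M)$ equals
\[
\inf_{z>0}\ e^{z/2}\det(zI+M)^{-1/2}.
\]
Near $z=0$, with $M=D^{1/2}QD^{1/2}$, this behaves like $\det Q^{-1/2}$, whose logarithm has unbounded curvature of the wrong sign. For $z\geqslant z_0$ the determinant is so smooth that the curvature of $V$ dominates it. An interior minimizer solves $\tr(zI+M)^{-1}=1$. Since $Q\preceq I$, the condition $H\geqslant1$ forces it to be at least $z_0$ \emph{at every point of $\K$}. Finally, an infimum of log-concave functions is log-concave. The proofs for this section are in Appendix~\ref{app:crowded}.

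\section{Theoretical analysis of the Gibbs sampler with an eigengap}\label{sec:gap}

If $k$ is the true number of strong factors, the spectrum has a gap after $a_k$ and $H$ is small. This case needs a different argument.

\begin{Theorem}\label{thm:gap}
Suppose that $n\geqslant d+k+33$ and $a_k-a_{k+1}\geqslant2^{10}(n+b)$. Then
\[
\tmix(\varepsilon)\leqslant N^C\log(1/\varepsilon).
\]
\end{Theorem}

No separation among the first $k$ eigenvalues is required. To interpret the hypothesis, suppose that the rescaled data are $\Theta+\mathbf{E}$, where $\Theta$ has rank $k$. By Weyl's inequality, it is enough that the $k$-th singular value of $\Theta$ be at least $2\|\mathbf{E}\|_{\op}+32\sqrt{n+b}$. For Gaussian noise and $b=O(n)$, this is a constant multiple of the noise level.

The proof, in Appendix~\ref{app:gap}, reads \eqref{eq:mu} as a mixture over $u$. Each component is log-concave and differs from $e^{-V}$ by a rank-one change of $A_1$. Under each component, with probability at least $1/2$, all but one of the eigenvalues of $Q$ are bounded away from zero. A single small eigenvalue changes $\Omega$ by only a polynomial factor.

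\section{Limitations and broader impact}\label{sec:limits}

We have not proved polynomial mixing for all data and all $k$. The cases left open include gaps of intermediate size, a growing $k=o(d)$ that reaches into the edge of the noise spectrum, and most overfitted models with $n\gg d$. We know of no example in which mixing is slow.

The prior is isotropic and the noise precision is known. Isotropy is essential to Proposition~\ref{prop:chart}. It is also the case that the local CAVI theorem of \citet{datta} excludes when $k\geqslant2$. Our arguments say nothing about unequal prior precisions or hyperpriors on them.

We have not optimized the exponent $C$, and the proofs give a large one. The results show that sampling the exact posterior is tractable in the stated regimes. They do not provide a practical burn-in length, or show that the Gibbs sampler is as fast as CAVI. The work is theoretical, and we foresee no direct societal harm.

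\appendix

\section{Details of the change of coordinates and of the reduction}\label{app:reduction}

The lemmas used below are proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Proposition~\ref{prop:chart}]
Integrating out $\Z$ gives
\[
\pi(\W)\propto\det(I+\W'\W)^{-n/2}\exp\Big(\frac12\tr\big(A\W(I+\W'\W)^{-1}\W'\big)-\frac b2\|\W\|^2\Big).
\]
Put $Y=\W(I+\W'\W)^{-1/2}$, so that $I-Y'Y=(I+\W'\W)^{-1}$. In polar coordinates $\W=U\Gamma^{1/2}$, Lebesgue measure is proportional to $\det\Gamma^{(d-k-1)/2}\,\d\Gamma\,\d U$. Inversion of a positive definite $k\times k$ matrix $P$ has Jacobian $\det P^{-(k+1)}$. Both facts are in \citet[Chapter 2]{muirhead}. Since $Y$ and $\W$ have the same polar factor $U$, they give
\[
\d\W=\det(I-Y'Y)^{-(d+k+1)/2}\,\d Y .
\]
Thus $Y$ has density proportional to $\exp\big(\frac12\tr(Y'AY)-f(Y'Y)\big)$ on $\{Y'Y\prec I\}$.

Write the top $k\times k$ block of $Y$ as $R^{1/2}O$, with $R\succ0$ and $O$ orthogonal. Lebesgue measure on that block becomes a multiple of $\det R^{-1/2}\,\d R\,\d O$. Write the other rows as $\eta'O$ and $vO$, which preserves their Lebesgue measure. The density does not depend on $O$, so $O$ is uniform and independent of $(R,\eta,v)$.

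Replace $R$ by $G=R+\eta\eta'+v'v$, a change with unit Jacobian. Then
\[
\tr(Y'AY)=\tr(A_1G)-\sum_{j\geqslant k+2}v_j'(A_1-a_jI)v_j-\eta'D\eta,\qquad f(Y'Y)=f(G).
\]
Finally put $\eta=Q^{1/2}u$. The domain becomes $\K\times\{\|u\|<1\}$, and
\[
\det R=(1-\|u\|^2)\det Q,\qquad \d\eta=\det Q^{1/2}\,\d u .
\]
The powers of $\det Q$ cancel, which gives \eqref{eq:joint}. Undoing the substitutions gives $\W=Y(x,u)S^{-1/2}O$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
\emph{Step 1: nearby points have overlapping conditional laws.} Let $x,\tilde x$ be $\delta$-close and $\|u-\tilde u\|\leqslant\delta\leqslant1$. Then $\|Q-\tilde Q\|_{\op}\leqslant3\delta$. Positive semidefinite matrices satisfy $\|P^{1/2}-\tilde P^{1/2}\|_{\op}\leqslant\|P-\tilde P\|_{\op}^{1/2}$ \citep[Section X.1]{bhatia}. Applying this twice in \eqref{eq:Y} gives
\[
\|Y-\tilde Y\|\leqslant C\sqrt k\,\delta^{1/4},\qquad\text{where }Y=Y(x,u),\ \tilde Y=Y(\tilde x,\tilde u).
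\]

Next let $B=\tilde S^{1/2}S^{-1/2}$ and $J=\tilde S^{-1/2}(\tilde S-S)S^{-1/2}$. Closeness gives $\|J\|_{\op}\leqslant2\delta$. The difference $T=\tilde S^{1/2}-S^{1/2}$ solves $\tilde S^{1/2}T+TS^{1/2}=\tilde S^{1/2}JS^{1/2}$. Use an eigenbasis of $\tilde S$ on the left and one of $S$ on the right, with eigenvalues $\tilde s_i$ and $s_j$. The entries of $B-I=TS^{-1/2}$ are then $J_{ij}\sqrt{\tilde s_i}/(\sqrt{\tilde s_i}+\sqrt{s_j})$. Hence $\|B-I\|\leqslant2\delta\sqrt k$.

Given $\W=YS^{-1/2}$, the update \eqref{eq:gibbs} is $\Z=(\X Y+\Xi)S^{1/2}$, where $\Xi$ has independent standard normal entries. After right multiplication by $S^{-1/2}$, the updates from our two points are $\X Y+\Xi$ and $(\X\tilde Y+\Xi)B$. When $\|B-I\|\leqslant1/4$, the Kullback--Leibler divergence of the second from the first is
\[
\frac12\|\X(\tilde YB-Y)\|^2+\frac n2\big(\tr B'B-k-\log\det B'B\big)\leqslant CN\big(\|Y-\tilde Y\|^2+\|B-I\|^2\big).
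\]
Also, the exponents in \eqref{eq:joint} for the laws of $u$ given $x$ and given $\tilde x$ differ by at most $a_1\sqrt{3\delta}$. Take $\delta=N^{-c_1}$ with $c_1$ large. Then the two laws of $\Z$ are within total variation distance $1/2$, by Pinsker's inequality, and so are the two laws of $u$.

\emph{Step 2: a variance inequality.} Let $g$ be a bounded function with $g(\Z O)=g(\Z)$ for all orthogonal $O$. Then
\[
\varphi=\E[g(\Z)\mid\W],\qquad h=\sqrt{2\Var(g(\Z)\mid\W)}
\]
are functions of $(x,u)$. For two points as in Step 1, the minimum $\rho$ of the two laws of $\Z$ has mass at least $1/2$. The triangle inequality in $L^2(\rho)$ gives
\begin{equation}\label{eq:upper}
|\varphi(x,u)-\varphi(\tilde x,\tilde u)|\leqslant h(x,u)+h(\tilde x,\tilde u).
\end{equation}
Taking $\tilde x=x$ and applying Lemma~\ref{lem:ball}, we obtain
\begin{equation}\label{eq:fiber}
\Var(\varphi\mid x)\leqslant N^C\,\E[h^2\mid x].
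\end{equation}

Put $\bar\varphi(x)=\E[\varphi\mid x]$. For $\delta$-close $x,\tilde x$, write
\[
\bar\varphi(x)-\bar\varphi(\tilde x)=[\bar\varphi(x)-\varphi(x,u)]+[\varphi(x,u)-\varphi(\tilde x,u)]+[\varphi(\tilde x,u)-\bar\varphi(\tilde x)].
\]
Take the $L^2$ norm with respect to the minimum of the two laws of $u$, and use \eqref{eq:upper} for the middle term. This yields
\[
|\bar\varphi(x)-\bar\varphi(\tilde x)|\leqslant\bar h(x)+\bar h(\tilde x),\qquad
\bar h(x)=\sqrt{2\Var(\varphi\mid x)}+\sqrt{2\E[h^2\mid x]} .
\]
By \eqref{eq:fiber}, $\Var_\mu\bar\varphi\leqslant N^CP_\delta(\mu)\E h^2$. Two applications of the law of total variance now give
\begin{equation}\label{eq:gap}
\Var_\pi g\leqslant\beta\,\E\Var(g(\Z)\mid\W),\qquad\beta=N^C\big(1+P_\delta(\mu)\big).
\end{equation}

The transition operator of $(\Z^{(t)})$ is $g\mapsto\E[\E[g\mid\W]\mid\Z]$. It is self-adjoint and positive semidefinite, and its Dirichlet form is $\E\Var(g\mid\W)$; see \citet{liu}. It commutes with rotations. By \eqref{eq:gap} and density of bounded functions, its norm on centered, rotation-invariant $L^2$ functions is at most $1-1/\beta$.

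\emph{Step 3: arbitrary initialization.} For every $\Z^{(0)}$, \eqref{eq:gibbs} gives
\[
\E\|\W^{(1)}\|^2\leqslant\frac{a_1k}{4b}+\frac{dk}{b},\qquad \E\|\Z^{(1)}\|^2\leqslant a_1k+nk .
\]
So both norms are at most $N^C$ on an event of probability at least $7/8$. Conditionally on this event, the Lebesgue density of $\Z^{(1)}$ is at most $\exp(N^C)$.

On the same range of $\Z$, the posterior density of $\Z$ is at least $\exp(-N^C)$. To see this, integrate $\exp(-\frac12\|\X-\Z\W'\|^2-\frac b2\|\W\|^2-\frac12\|\Z\|^2)$ over $\W\in[0,1]^{d\times k}$, and bound the normalizing constant by $(2\pi)^{nk/2}(2\pi/b)^{dk/2}$.

Thus, conditionally on the event, $\Z^{(1)}O$ has a rotation-invariant density at most $\exp(N^C)$ with respect to the posterior. Rotating at time $1$ or at a later time gives the same law. By Step 2, the total variation distance from the law of $\Z^{(t+1)}O$ to the posterior is at most
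\[
\tfrac18+\exp(N^C)(1-1/\beta)^t .
\]
This is at most $1/4$ after $t_0\leqslant N^C\beta$ sweeps, uniformly in $\Z^{(0)}$. The rotation orbits of $\Z^{(t)}$ form a Markov chain, so submultiplicativity bounds the distance after $jt_0$ sweeps by $2^{-j}$. One further sweep transfers the bound to the pair $(\W,\Z)$.
\end{proof}

\section{Details of the analysis without an eigengap}\label{app:crowded}

Along a line in $\K$ with direction $(\dot G,\dot v)$, dots denote derivatives. We have
\begin{equation}\label{eq:Qdot}
\dot Q=\dot G-v'\dot v-\dot v'v,\qquad\ddot Q=-2\dot v'\dot v,\qquad\|v\|_{\op}\leqslant1 .
\end{equation}
Also $\ddot f=\frac m2\tr(S^{-1}\dot GS^{-1}\dot G)+b\tr(S^{-1}\dot GS^{-1}\dot GS^{-1})$. Since $S\preceq I$ and $A_1-a_jI\succeq D$ for $j>k$, it follows that
\begin{equation}\label{eq:Vdot}
\ddot V\geqslant\kappa\|\dot G\|^2+\tr(\dot vD\dot v').
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lc}]
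Let $\bar D=\diag(\min\{\alpha_i,L\})$ and, for $z>0$, put
\[
\Phi_z(x)=\frac z2-\frac12\log\det(zI+\bar D^{1/2}Q\bar D^{1/2}).
\]
We take $\nu$ proportional to $\exp(-V+\inf_{z\geqslant z_0}\Phi_z)$.

\emph{Log-concavity.} Fix $z\geqslant z_0$ and put $B=\bar D^{1/2}(zI+\bar D^{1/2}Q\bar D^{1/2})^{-1}\bar D^{1/2}$. Then $0\preceq B\preceq D/z$ and $\|B\|_{\op}\leqslant L/z$. Differentiating twice gives
\[
\ddot\Phi_z=\tr(\dot vB\dot v')+\frac12\|B^{1/2}\dot QB^{1/2}\|^2 .
\]
By \eqref{eq:Qdot},
\[
\|B^{1/2}\dot QB^{1/2}\|\leqslant\frac Lz\|\dot G\|+2\sqrt{\frac Lz}\,\|\dot vB^{1/2}\| .
\]
Consequently,
\[
\ddot\Phi_z\leqslant\frac{L^2}{z^2}\|\dot G\|^2+\frac{z+4L}{z^2}\tr(\dot vD\dot v').
\]
The definition of $z_0$ ensures that $L^2/z^2\leqslant\kappa$ and $z+4L\leqslant z^2$. By \eqref{eq:Vdot}, $V-\Phi_z$ is convex. Its supremum over $z\geqslant z_0$ is convex as well, so $\nu$ is log-concave.

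\emph{Comparison with $\mu$.} We make three replacements in \eqref{eq:mu}. The cost of each is the supremum divided by the infimum of the ratio between the old and new weights.

First, Lemma~\ref{lem:saddle} replaces $\Omega(D^{1/2}QD^{1/2})$ by $\inf_{z>0}e^{z/2}\det(zI+D^{1/2}QD^{1/2})^{-1/2}$, at cost $4k(k+1)$.

Second, write $D=T\bar D$ with $T=\diag(\max\{1,\alpha_i/L\})\succeq I$. Then
\[
\det(zI+\bar D^{1/2}Q\bar D^{1/2})\leqslant\det(zI+D^{1/2}QD^{1/2})\leqslant\det T\,\det(zI+\bar D^{1/2}Q\bar D^{1/2}).
\]
The first inequality follows from $Q^{1/2}\bar DQ^{1/2}\preceq Q^{1/2}DQ^{1/2}$, and the second from $zI\preceq zT$. So replacing $D$ by $\bar D$ costs $\det T^{1/2}$, which is the product in \eqref{eq:R}.

Third, $\Phi_z(x)$ is convex in $z$. Since $\bar D^{1/2}Q\bar D^{1/2}\preceq D$, its derivative at $z_0$ is
\[
\frac12\Big(1-\tr(z_0I+\bar D^{1/2}Q\bar D^{1/2})^{-1}\Big)\leqslant\frac12(1-H).
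\]
Hence $\Phi_z\geqslant\Phi_{z_0}-\frac{z_0}2(1-H)_+$ for $0<z\leqslant z_0$. Restricting the infimum to $z\geqslant z_0$ therefore costs at most the exponential factor in \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crowded}]
We use the perturbation argument of \citet{holley}. Since $\Var\varphi=\inf_t\E(\varphi-t)^2$, any two probability measures satisfy
\begin{equation}\label{eq:HS}
c\leqslant\frac{\d\nu_1}{\d\nu_2}\leqslant c\rho\quad\Longrightarrow\quad P_\delta(\nu_1)\leqslant\rho\,P_\delta(\nu_2).
\end{equation}
Proposition~\ref{prop:lc} and Lemma~\ref{lem:iso} give $P_\delta(\mu)\leqslant Ck^3\delta^{-2}\mathcal{R}$. Now apply Proposition~\ref{prop:reduction}.

For \eqref{eq:poly}, if $L\geqslant1$, each of the at most $r$ nontrivial factors in \eqref{eq:R} is at most $N^{1/2}$. If $L<1$, apply the first assertion with $L=1$ instead. Then $z_0=3$, because $\kappa\geqslant1/2$, and $\mathcal{R}\leqslant e^{3/2}N^{r/2}$.
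\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:most}]
By enlarging $C(K,r)$, we may assume that $d$ is large. Take $L=Kd$, so that at most $r$ of the $\alpha_i$ exceed $L$. Discard the values of $k$ outside $[d/\log d,\ d-1-d/\log d]$. For the others, $\kappa\geqslant d/(2\log d)$, and thus $z_0\leqslant d^{2/3}$ for every $\Lambda$.

Put $t=\frac14\log d$. Call $k$ \emph{bad} if some $i$ with $r<i\leqslant k$ satisfies
\[
a_i-a_{k+1}>t\,(k+1-i).
\]
Take the largest bad $k$ together with such an interval $[i,k]$, and repeat among the bad indices smaller than $i$. The resulting intervals are disjoint and cover all bad indices. On each, the spacings $a_j-a_{j+1}$ sum to more than $t$ times the number of indices. All spacings with $j>r$ sum to at most $Kd$. There are therefore at most $Kd/t=4Kd/\log d$ bad indices.

If $k$ is neither discarded nor bad, then for large $d$,
\[
H\geqslant\sum_{j=1}^{k-r}\frac1{tj+z_0}\geqslant\frac1t\log\frac{t(k-r+1)+z_0}{t+z_0}\geqslant\frac1t\log\frac{d/5}{2d^{2/3}}\geqslant1 .
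\]
Theorem~\ref{thm:crowded} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bulk}]
Take $L=Kd$ again. Then $z_0/d\to0$ and $a_{k+1}/d\to y_0$. Let the density of $F$ be at least $c>0$ on $(y_0,y_0+s_0)$. For $0<s<s_0$, weak convergence gives
\[
\liminf_{d\to\infty}H\geqslant\int_{(y_0+s,\,y_0+s_0)}\frac{F(\d y)}{y-y_0}\geqslant c\log\frac{s_0}{s}.
\]
Letting $s\downarrow0$ shows that $H\to\infty$.
\end{proof}

\section{Details of the analysis with an eigengap}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $\Delta=a_k-a_{k+1}$ and take $\delta$ as in Proposition~\ref{prop:reduction}. For a symmetric matrix $M\succeq a_{k+1}I$, define a log-concave probability measure on $\K$ by
\[
\nu_M(\d x)\propto\exp\Big(-f(G)+\frac12\tr(MG)-\frac12\sum_{j\geqslant k+2}v_j'(M-a_jI)v_j\Big)\d x .
\]
By \eqref{eq:mu}, $\mu$ is a mixture of the $\nu_M$ with
\begin{equation}\label{eq:M}
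M=A_1-D^{1/2}uu'D^{1/2}\succeq a_{k+1}I,\qquad\|u\|<1 .
\end{equation}
Let
\[
\mathcal{G}=\big\{x\in\K:\tr(\tfrac12I-Q)_+\leqslant\tfrac12\big\}.
\]
This set is convex, since $Q$ is matrix-concave in $x$ and $\tr(\cdot)_+$ is convex and increasing. On $\mathcal{G}$, at most one eigenvalue of $Q$ is below $1/4$.

\emph{Step 1: every $M$ in \eqref{eq:M} satisfies $\nu_M(\mathcal{G})\geqslant1/2$.} For $k=1$ we have $\mathcal{G}=\K$, so let $k\geqslant2$. By interlacing, $k-1$ eigenvalues of $M$ are at least $a_k$. Let $\mathcal{E}$ be the span of corresponding eigenvectors. Fix a unit vector $y\in\mathcal{E}$. For $0\leqslant s\leqslant\Delta/2$,
\[
M_s:=M-syy'\succeq a_{k+1}I+\tfrac\Delta2yy'.
\]
Write $\E_s$ for expectation under $\nu_{M_s}$. We bound the two terms of $y'(I-Q)y=\|vy\|^2+y'Sy$.

The density of $\nu_{M_s}$ is $\exp(-\Delta(v_j'y)^2/4)$ times a log-concave function that is even in $v_j$. Marginals of log-concave functions are log-concave \citep{prekopa}. So the density of $v_j'y$ at $t$ is $e^{-\Delta t^2/4}$ times a nonincreasing function of $|t|$. Its second moment is at most $2/\Delta$, and therefore $\E_s\|vy\|^2\leqslant2d/\Delta$.

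For $t\geqslant0$, keep $v$ fixed and replace $S$ by
\[
(S^{-1}+tyy')^{-1}=S-\frac{t\,Syy'S}{1+t\,y'Sy}.
\]
This maps $\K$ injectively into itself, with Jacobian $(1+t\,y'Sy)^{-(k+1)}$. The image has $\nu_{M_s}$-measure at most one, so
\[
\E_s\Big[(1+t\,y'Sy)^{-(k+1)-m/2}\exp\Big(-\frac{bt}2+\frac{t\,y'SM_sSy}{2(1+t\,y'Sy)}\Big)\Big]\leqslant1,
\]
with equality at $t=0$. The integrand has a bounded $t$-derivative near zero. Differentiating there and using $y'Sy\leqslant1$ gives
\[
\frac\Delta2\,\E_s(y'Sy)^2\leqslant\E_s[y'SM_sSy]\leqslant m+2k+2+b\leqslant n+b .
\]
Together, the two bounds yield
\[
\E_s[y'(I-Q)y]\leqslant\frac{2d}\Delta+\sqrt{\frac{2(n+b)}\Delta}\leqslant\frac1{16}.
\]

The measure $\nu_{M_s}$ is $\nu_M$ reweighted by $\exp(\frac s2y'(I-Q)y)$. Hence
\[
\log\E_0\exp\Big(\frac\Delta4y'(I-Q)y\Big)=\frac12\int_0^{\Delta/2}\E_s[y'(I-Q)y]\,\d s\leqslant\frac\Delta{64}.
\]
Markov's inequality gives $\nu_M(y'(I-Q)y\geqslant\frac14)\leqslant e^{-3\Delta/64}\leqslant e^{-48n}$. The unit sphere of $\mathcal{E}$ has a $1/4$-net with at most $9^k$ points, and the norm of a quadratic form is at most twice its maximum on such a net. With probability at least $1-9^ke^{-48n}\geqslant1/2$, we thus have $y'Qy\geqslant1/2$ for all unit $y\in\mathcal{E}$. Then at most one eigenvalue of $Q$ is below $1/2$, so $x\in\mathcal{G}$.

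\emph{Step 2: the conditional measure $\mu_{\mathcal{G}}=\mu(\cdot\mid\mathcal{G})$ satisfies $P_\delta(\mu_{\mathcal{G}})\leqslant N^C$.} For $x\in\mathcal{G}$, let $\Pi$ be the product of the $k-1$ largest eigenvalues of $Q$. These all lie in $[1/4,1]$. Since $\Delta I\preceq D\preceq a_1I$,
\[
\det(Q+zD^{-1})\leqslant\Pi\,e^{4kz/\Delta}\leqslant\Pi\,e^z\quad(z>0),\qquad\det(Q+D^{-1})\geqslant\Pi/a_1 .
\]
Now $\det(zI+D^{1/2}QD^{1/2})=\det D\,\det(Q+zD^{-1})$. By Lemma~\ref{lem:saddle}, the weight $\Omega(D^{1/2}QD^{1/2})$ is therefore within a factor $N^C$ of a constant multiple of $\Pi^{-1/2}$ on $\mathcal{G}$.

Let $\ell(q)=\frac12\log q$ for $q\geqslant1/4$, and extend $\ell$ to $[0,1/4]$ by its second-order Taylor polynomial at $1/4$. On $[0,1]$ we have $0\leqslant\ell'\leqslant4$, $|\ell''|\leqslant8$ and $1\leqslant e^{-\ell}\leqslant5$. So $e^{-\tr\ell(Q)}$ is within a factor $5$ of $\Pi^{-1/2}$ on $\mathcal{G}$. The divided-difference formula for derivatives of matrix functions \citep[Section V.3]{bhatia} and \eqref{eq:Qdot} give, along any line,
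\[
\frac{\d^2}{\d t^2}\tr\ell(Q)\geqslant\tr(\ell'(Q)\ddot Q)-8\|\dot Q\|^2\geqslant-16\|\dot G\|^2-72\|\dot v\|^2 .
\]
We have $\kappa\geqslant16$ and $\Delta\geqslant72$, so $V+\tr\ell(Q)$ is convex by \eqref{eq:Vdot}. Thus $\mu_{\mathcal{G}}$ is within a factor $N^C$ of a log-concave density on $\mathcal{G}$. Lemma~\ref{lem:iso} and \eqref{eq:HS} prove the claim.

\emph{Step 3: removing the restriction.} Let $\varphi,h$ be as in the definition of $P_\delta$, and put $c=\E_{\mu_{\mathcal{G}}}\varphi$. For a component $\nu=\nu_M$ of the mixture,
\[
\nu(\mathcal{G})(\E_\nu\varphi-c)^2\leqslant2\Var_\nu\varphi+2\E_\nu[(\varphi-c)^2\mathbf{1}_{\mathcal{G}}].
\]
By Step 1,
\[
\E_\nu(\varphi-c)^2\leqslant5\Var_\nu\varphi+4\E_\nu[(\varphi-c)^2\mathbf{1}_{\mathcal{G}}].
\]
Apply Lemma~\ref{lem:iso} to $\nu$, average over the mixture, and use Step 2:
\[
\Var_\mu\varphi\leqslant N^C\E_\mu h^2+4\mu(\mathcal{G})\Var_{\mu_{\mathcal{G}}}\varphi\leqslant N^C\E_\mu h^2 .
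\]
Hence $P_\delta(\mu)\leqslant N^C$, and Proposition~\ref{prop:reduction} completes the proof.
\end{proof}

\section{Auxiliary lemmas}\label{app:lemmas}

The first lemma is a non-asymptotic form of the saddlepoint approximation to the Bingham normalizing constant; compare \citet{kume}.

\begin{Lemma}\label{lem:saddle}
For a $k\times k$ matrix $M\succeq0$, put $\Omega_*(M)=(2\pi)^{k/2}\inf_{z>0}e^{z/2}\det(zI+M)^{-1/2}$. Then
\[
\frac{\Omega_*(M)}{2(k+1)}\leqslant\Omega(M)\leqslant2k\,\Omega_*(M).
\]
\end{Lemma}

\begin{proof}
Let $J(s)=\int_{\|u\|^2\leqslant s}e^{-u'Mu/2}\,\d u$. Along each ray, $e^{-u'Mu/2}$ is nonincreasing and $(1-\|u\|^2)^{-1/2}$ is increasing. Chebyshev's association inequality for the probability measure $kr^{k-1}\d r$ on $[0,1]$ gives
\[
J(1)\leqslant\Omega(M)\leqslant J(1)\int_0^1\frac{kr^{k-1}}{\sqrt{1-r^2}}\,\d r\leqslant2kJ(1).
\]
The indicator of the unit ball is at most $e^{z(1-\|u\|^2)/2}$, so $J(1)\leqslant\Omega_*(M)$. This proves the upper bound.

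The set $\{(u,s):\|u\|^2\leqslant s\}$ is convex, so $J$ is log-concave \citep{prekopa}. With $z=2J'(1)/J(1)$, we thus have $J(s)\leqslant J(1)e^{z(s-1)/2}$ for all $s$. Scaling gives $J(s)\leqslant s^{k/2}J(1)$ for $s\geqslant1$, whence $0\leqslant z\leqslant k$. For $w=z+1$,
\[
(2\pi)^{k/2}\det(wI+M)^{-1/2}=\frac w2\int_0^\infty e^{-ws/2}J(s)\,\d s\leqslant w\,e^{-z/2}J(1).
\]
Multiplying by $e^{w/2}$ gives $\Omega_*(M)\leqslant\sqrt e\,(k+1)J(1)$.
\end{proof}

For interior points $x,y$ of a convex body $\mathcal{C}$, let $p,q$ be the endpoints of the chord through them, in the order $p,x,y,q$. Their cross-ratio distance is
\[
d_{\mathcal{C}}(x,y)=\frac{\|x-y\|\,\|p-q\|}{\|p-x\|\,\|y-q\|}.
\]
We use the following isoperimetric inequality of \citet{lovasz}. If $\nu$ is a log-concave probability density with support $\mathcal{C}$, then every measurable partition $\mathcal{C}=U_1\cup U_2\cup U_3$ satisfies
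\begin{equation}\label{eq:LV}
\nu(U_3)\geqslant d_{\mathcal{C}}(U_1,U_2)\,\nu(U_1)\,\nu(U_2).
\end{equation}
The next lemma follows from it by the usual Cheeger argument.

\begin{Lemma}\label{lem:iso}
Let $\nu$ be as above and $0<\delta\leqslant1$.
\begin{enumerate}
\item[(i)] If $\varphi$ and $h\geqslant0$ are bounded and $|\varphi(x)-\varphi(y)|\leqslant h(x)+h(y)$ whenever $d_{\mathcal{C}}(x,y)<\delta$, then $\Var_\nu\varphi\leqslant441\,\delta^{-2}\,\E_\nu h^2$.
\item[(ii)] If $\mathcal{C}$ lies in the closure of $\K$, then $P_\delta(\nu)\leqslant4000\,k/\delta^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) We may assume that $0$ is a median of $\varphi$. For $s>0$, let
\[
U_1=\{\varphi-h>s\},\qquad U_2=\{\varphi+h<s\},\qquad U_3=\{|\varphi-s|\leqslant h\}.
\]
Then $d_{\mathcal{C}}(U_1,U_2)\geqslant\delta$ and $\nu(U_2\cup U_3)\geqslant1/2$. Either $\nu(U_3)\geqslant1/4$, or $\nu(U_2)\geqslant1/4$ and \eqref{eq:LV} gives $\nu(U_1)\leqslant4\nu(U_3)/\delta$. In both cases,
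\[
\nu(\varphi>s)\leqslant\frac5\delta\,\nu(|\varphi-s|\leqslant h).
\]
The same holds for $-\varphi$. Integrating against $2s\,\d s$, we obtain
\[
\E_\nu\varphi^2\leqslant\frac5\delta\,\E_\nu\int_{\varphi-h}^{\varphi+h}2|s|\,\d s\leqslant\frac{20}\delta\,\E_\nu\big[h(|\varphi|+h)\big].
\]
The Cauchy--Schwarz inequality now gives $(\E_\nu\varphi^2)^{1/2}\leqslant(21/\delta)(\E_\nu h^2)^{1/2}$.

(ii) Suppose that $d_{\mathcal{C}}(x,y)<\theta:=\delta/(3\sqrt k)$. Then $\|x-y\|\leqslant\theta\min\{\|p-x\|,\|y-q\|\}$, so both $x+(x-y)/\theta$ and $y+(y-x)/\theta$ belong to $\mathcal{C}$. The diameter of $\K$ is at most $3\sqrt k$, so $\|x-y\|\leqslant\delta$. The matrix $S$ is affine and positive semidefinite on $\mathcal{C}$. Evaluating it at these two points gives $S(y)\preceq(1+\theta)S(x)$ and $S(x)\preceq(1+\theta)S(y)$. Hence $x$ and $y$ are $\delta$-close, and (i) applies with $\theta$.
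\end{proof}

\begin{Lemma}\label{lem:ball}
Let $0\preceq M\preceq NI$ be a $k\times k$ matrix, and let $u$ have density proportional to $(1-\|u\|^2)^{-1/2}e^{-u'Mu/2}$ on the unit ball. Suppose that $\varphi$ and $h\geqslant0$ are bounded, and that $|\varphi(u)-\varphi(\tilde u)|\leqslant h(u)+h(\tilde u)$ whenever $\|u-\tilde u\|\leqslant\delta\leqslant1$. Then $\Var\varphi\leqslant C\sqrt N\,\delta^{-2}\,\E h^2$.
\end{Lemma}

\begin{proof}
Put $\theta=1/(4N)$ and
\[
\chi(s)=\begin{cases}s,&0\leqslant s\leqslant1-\theta,\\ 1-(1-s)^2/\theta,&1-\theta<s<1.\end{cases}
\]
The map $T(w)=\chi(\|w\|)\,w/\|w\|$, with $T(0)=0$, is a $2$-Lipschitz bijection of the ball. With $s=\|w\|$, the density of $w=T^{-1}(u)$ is proportional to
\[
\frac{\chi'(s)}{\sqrt{1-\chi(s)^2}}\Big(\frac{\chi(s)}s\Big)^{k-1}e^{-T(w)'MT(w)/2}.
\]
The first factor lies between $1$ and $2\theta^{-1/2}$. The second lies between $1$ and $2$, since $k\leqslant N$. The third lies between $e^{-1/4}e^{-w'Mw/2}$ and $e^{-w'Mw/2}$. The law of $w$ is thus within a factor $C\sqrt N$ of a log-concave density on the ball, in the sense of \eqref{eq:HS}.

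Points at cross-ratio distance less than $\delta/4$ are at Euclidean distance at most $\delta/2$, so their images under $T$ are within $\delta$. Apply Lemma~\ref{lem:iso}(i) to $\varphi\circ T$ and $h\circ T$, and compare densities as in \eqref{eq:HS}.
\end{proof}

\end{document}
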